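# Why Are Three Boolean Attributes Hard? A Counting Proof of the Dichotomy for Explaining Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean attribute model (BAM) explains preferences by letting each voter prefer the alternatives that have more of the attributes the voter cares about. Anzinger, Chen, Hatschka, Sorge, and Temper showed that deciding whether $k$ attributes suffice takes linear time for $k\le 2$ and is NP-complete for $k\ge 3$, even if all preference orders have length two. We give a short, self-contained proof of this dichotomy. One reduction covers every fixed $k\ge3$, and it rests on counting the subsets of a $k$-element set. The case $k=2$ is a bipartiteness test.

The reduction extends to orders of any fixed length $\ell$ with $2\le \ell\le k$, for every fixed $k\ge 3$. This settles the case $\ell=k$, which was left open. We also replace the algorithm for two voters by a closed formula.

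## 1 Introduction

How many yes/no features are needed to account for a collection of rankings? Suppose that a flat may or may not have a balcony, a lift, and a garage, and that each tenant ranks some flats by counting the features that matter to that tenant. We see only the rankings. In the problem BAM of Anzinger et al. (2026), the task is to decide whether $k$ hidden features could have produced them. Their main theorem is a dichotomy: the problem is solvable in linear time for $k\le2$ and NP-complete for $k\ge3$, even for orders of length two.

Their hardness proof reduces from 3-Coloring and is written out for $k=3$. It uses three layers of dummy alternatives and four groups of dummy voters. These force the dummies to have one, two, or three attributes, according to their layer, and then force every vertex of the input graph to have exactly one attribute.

**Our contribution.** We show that none of this forcing is needed. Two alternatives that some voter compares must have different attribute sets, and there are only $2^k$ such sets. So we add $2^k-3$ dummies and have each compared with every other alternative. This leaves three sets for the vertices. It does not matter which three they are, since any three can serve as colors.

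Theorems 1 and 2 together prove the full dichotomy. The only outside result they use is the NP-hardness of 3-Coloring. Table 1 lists them along with two further results.

| Case | Complexity | Anzinger et al. | Here |
|---|---|---|---|
| fixed $k\ge3$, length two | NP-complete | layered gadget for $k=3$ | counting [T1] |
| fixed $k\ge 3$, fixed length $\ell$ with $2\le\ell\le k$ | NP-complete | $\ell=k$ left open | padding [C1] |
| $k\le2$ | $O(n)$ time | 2-SAT with ten clause types | bipartiteness [T2] |
| $n=2$ | $O(m)$ time | multi-phase algorithm and optimality proof | closed formula [T3] |

*Table 1: Results and proof methods, for $n$ voters, $m$ alternatives, and $k$ attributes.*

**Related work.** For orders of length two, BAM is a known graph problem in disguise. Read each order $a\succ b$ as an arc from $a$ to $b$. By Observation 1 below, a $k$-BAM amounts to labeling the vertices with subsets of $\{1,\dots,k\}$ so that no arc leads from a set to a superset of it (equality included). Such labelings describe covers of the arcs by $k$ directed cuts, or equivalently arc colorings with $k$ colors (Alon et al. 2007; Krone 2024). Anzinger et al. do not use this connection.

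Through it, hardness for length two also follows from two earlier results.

- A symmetric digraph has such a labeling if and only if it is $\binom{k}{\lfloor k/2\rfloor}$-colorable (Poljak and Rödl 1981). The usual proof partitions the Boolean lattice into that many chains. This is easy by hand for $k=3$, but for general $k$ it takes a symmetric chain decomposition or the theorems of Sperner and Dilworth.
- Krone (2024, Theorem 3.2) proves hardness for every $k\ge3$ on restricted classes of acyclic digraphs. His gadget comes from an extremal digraph that has no labeling.

Our reduction needs neither chain partitions nor an extremal gadget. Its ingredients are familiar. Joining a graph to a clique is the textbook way to raise its chromatic number. The facts that a labeling is a proper $2^k$-coloring, and that a set is not contained in a different set of at most its size, both appear in Krone's paper. What we add is their combination into a direct reduction.

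For $k=2$ and orders of length two, the bipartiteness criterion and its proof are those of Krone (2024, Theorem 2.2). We extend them to arbitrary orders. For two voters, our lower bound is Lemma 2 of Anzinger et al.; we reprove it and show directly that it is attained.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

**Preference profiles and BAMs.** A *profile* $\mathcal P$ has a set $\mathcal C$ of $m$ alternatives and a set $\mathcal V$ of $n$ voters. Each voter $v$ has a strict linear order $\succ_v$ on some subset of $\mathcal C$. The size of this subset is the *length* of the order.

Given functions $\mathsf{has}\colon\mathcal C\to2^{[k]}$ and $\mathsf{cares}\colon\mathcal V\to2^{[k]}$, put
$$\operatorname{score}_v(c)=|\mathsf{has}(c)\cap\mathsf{cares}(v)|.$$
The two functions *explain* $v$ if $a\succ_v b$ always implies $\operatorname{score}_v(a)>\operatorname{score}_v(b)$. They form a *$k$-BAM* for $\mathcal P$ if they explain all voters.

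> **BAM**
> **Input:** A profile $\mathcal P$ and an integer $k\ge0$.
> **Question:** Does $\mathcal P$ have a $k$-BAM?

The problem is in NP. If $k\ge mn$, then the answer is yes, because each voter can be given $m$ private attributes with which to score the alternatives. Otherwise a $k$-BAM has polynomial size and can be checked by computing all scores.

**Fundamental properties.** Both halves of the dichotomy use the following fact.

**Observation 1.**

(i) *If $a\succ_v b$, then $\mathsf{has}(a)\not\subseteq\mathsf{has}(b)$ in every $k$-BAM.*

(ii) *If $\mathsf{has}(a)\not\subseteq\mathsf{has}(b)$, then a voter $v$ whose whole order is $a\succ b$ is explained by setting $\mathsf{cares}(v)=\mathsf{has}(a)$.*

*Proof.* For (i), a subset never scores more than its superset. For (ii), the two scores are $|\mathsf{has}(a)|$ and the smaller number $|\mathsf{has}(a)\cap\mathsf{has}(b)|$. ∎

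## 3 BAM

We treat the hard cases first and the tractable ones afterwards.

### General complexity

We reduce from the following NP-complete problem (Garey, Johnson, and Stockmeyer 1976).

> **3-Coloring**
> **Input:** A simple graph $G=(U,E)$.
> **Question:** Is there a map $\chi\colon U\to[3]$ that gives adjacent vertices different values?

**Theorem 1.** *For every fixed $k\ge3$, BAM is NP-complete, even if every preference order has length two.*

*Proof.* Membership in NP was shown above. Given $G=(U,E)$, we build a profile as follows.

**Alternatives.** Take the vertices in $U$, together with a dummy $d_S$ for every $S\subseteq[k]$ other than $\{1\}$, $\{2\}$, and $\{3\}$. Each vertex has *size* $1$, and $d_S$ has *size* $|S|$.

**Voters and their preferences.** Create one voter for each edge of $G$ and one for each pair of alternatives that contains a dummy. The voter ranks just these two alternatives, with the one of larger size first. Ties are broken arbitrarily.

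Since $k$ is fixed, this takes polynomial time. We claim that $G$ is 3-colorable if and only if the profile has a $k$-BAM.

For the "only if" part, take a proper coloring $\chi\colon U\to[3]$ and set $\mathsf{has}(u)=\{\chi(u)\}$ and $\mathsf{has}(d_S)=S$. For every voter $a\succ b$, the sets $\mathsf{has}(a)$ and $\mathsf{has}(b)$ are different, and the first is at least as large as the second. Hence $\mathsf{has}(a)\not\subseteq\mathsf{has}(b)$, and Observation 1(ii) explains the voter.

For the "if" part, take a $k$-BAM. By Observation 1(i), compared alternatives have different attribute sets. So the dummies occupy $2^k-3$ of the $2^k$ subsets of $[k]$, and every vertex has one of the remaining three. Adjacent vertices have different sets, so $\mathsf{has}$ restricted to $U$ is a proper coloring with three colors. ∎

Anzinger et al. (2026, Proposition 1) solve BAM in polynomial time if all orders have length $k+1$, and they leave length $k$ open. Padding the orders above settles that case.

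**Corollary 1.** *For all fixed $k\ge3$ and $2\le\ell\le k$, BAM is NP-complete even if every preference order has length exactly $\ell$.*

*Proof.* Consider a voter $v\colon a\succ b$ of the profile above. Let $s$ and $t$ be the sizes of $a$ and $b$. Give $a$ the *target* $s$. Give $b$ the target $t$ if $t<s$, and the target $t-1$ if $t=s$. Targets are non-negative, since only $d_\emptyset$ has size $0$.

At least $k-2$ numbers in $\{0,\dots,k-1\}$ differ from both targets. Choose $\ell-2$ of them, and for each create a new alternative with that target, ranked by $v$ only. Let $v$ rank these $\ell$ alternatives by decreasing target. Do this separately for every voter.

A $k$-BAM for the new profile restricts to one for the old profile, so it yields a 3-coloring of $G$.

Conversely, given a 3-coloring, define $\mathsf{has}$ on the old alternatives as in Theorem 1. If $t<s$, let $\mathsf{cares}(v)=[k]$. If $t=s$, pick $x\in\mathsf{has}(b)\setminus\mathsf{has}(a)$, which exists because the two sets are different and equally large, and let $\mathsf{cares}(v)=[k]\setminus\{x\}$. In both cases $a$ and $b$ score their targets and $|\mathsf{cares}(v)|\ge k-1$. Give each new alternative of $v$ as many attributes from $\mathsf{cares}(v)$ as its target. All scores now equal their targets, so $v$ is explained. ∎

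### Tractability results

Running times refer to the usual random-access model, with each order given as a list.

**Theorem 2.** *For $k\le2$, BAM is solvable in $O(n)$ time.*

*Proof.* Discard all orders of length at most one, since they impose no condition. Call an alternative *beaten* if some voter ranks another alternative above it. Call it *inner* if it is beaten and some voter also ranks another alternative below it. By Observation 1(i), the attribute set of an inner alternative is neither $\emptyset$ nor $[k]$.

For $k=0$, a model exists exactly if no order remains. For $k=1$, there must be no inner alternative. This also suffices: all orders then have length two, and we give the attribute to the unbeaten alternatives and let every voter care about it.

For $k=2$, let $H$ be the graph on the inner alternatives in which two are adjacent if some voter ranks both. We claim that a 2-BAM exists if and only if

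1. $H$ is bipartite, and
2. every order of length at least three contains exactly one inner alternative.

For the "only if" part, each inner alternative has the set $\{1\}$ or $\{2\}$, and adjacent ones have different sets. This gives (1). An order of length at least three must have exactly the scores $2,1,0$. Its first and last alternatives then have the sets $[2]$ and $\emptyset$, so only the middle one is inner. This gives (2).

For the "if" part, take a proper coloring $\chi$ of $H$ with colors $1$ and $2$, and set
$$\mathsf{has}(c)=\begin{cases}[2]&\text{if $c$ is unbeaten,}\\ \{\chi(c)\}&\text{if $c$ is inner,}\\ \emptyset&\text{otherwise.}\end{cases}$$
Let each voter care about the attributes of that voter's first alternative.

In an order $a\succ b$ of length two, we have $\mathsf{has}(a)\ne\emptyset$ and $\mathsf{has}(b)\neq[2]$. If both sets are singletons, then they differ. So Observation 1(ii) applies. In a longer order, all alternatives except the first and last are inner. By (2), the order has length three and its ends are not inner. Its scores are therefore $2,1,0$. This proves the claim.

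For the running time, reject as soon as an order has a fourth entry. Otherwise the orders have at most $3n$ entries in total, and $H$ has at most $3n$ vertices and $3n$ edges. A constant number of passes over the orders and a breadth-first search of $H$ check all conditions. Unranked alternatives are never inspected. ∎

Finally, we give a short proof of the two-voter result of Anzinger et al. (2026, Theorem 4). If voter $v$ ranks $c$, let $r_v(c)$ and $\lambda_v(c)$ be the numbers of alternatives that $v$ ranks above and below $c$, respectively.

**Theorem 3.** *For $n=2$ voters, the least number of attributes in a BAM is*
$$k^*=\max\{\,r_v(c)+\lambda_{v'}(c)\;:\;v,v'\in\mathcal V,\ c\text{ is ranked by both }v\text{ and }v'\,\},$$
*where $v=v'$ is allowed and $\max\emptyset=0$. It can be computed in $O(m)$ time, and a $k^*$-BAM in $O(m^2)$ time.*

*Proof.* Scores decrease strictly along each order. So in any BAM, $c$ has at least $\lambda_{v'}(c)$ attributes and lacks at least $r_v(c)$ attributes. Hence $k^*$ attributes are necessary.

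For sufficiency, let the voters be $u$ and $w$. Let $p_v$ be the length of $\succ_v$ minus one, or $0$ if the order is empty. Taking $v=v'$ shows that $p_u,p_w\le k^*$. Let $u$ care about the first $p_u$ elements of $[k^*]$ and $w$ about the last $p_w$. They then share $z=\max(0,p_u+p_w-k^*)$ attributes. It suffices to achieve $\operatorname{score}_v(c)=\lambda_v(c)$ whenever $v$ ranks $c$.

An unranked alternative gets no attributes. If only $v$ ranks $c$, give $c$ any $\lambda_v(c)$ attributes from $\mathsf{cares}(v)$. If both voters rank $c$, give it $y=\min(\lambda_u(c),\lambda_w(c),z)$ shared attributes and, for each voter $v$, a further $\lambda_v(c)-y$ attributes that only $v$ cares about.

By symmetry, it remains to check that $u$ has enough unshared attributes, that is, $\lambda_u(c)-y\le p_u-z$. This is clear if $y=z$ or $y=\lambda_u(c)$. Otherwise $y=\lambda_w(c)<z$. Then $z>0$, so $z=p_u+p_w-k^*$, and
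$$\lambda_u(c)-y=\lambda_u(c)+r_w(c)-p_w\le k^*-p_w=p_u-z.$$

The maximum defining $k^*$ has at most $4m$ terms, and $k^*\le2m$. This gives both running times. ∎

## 4 Conclusion and Open Questions

The jump in complexity from two to three attributes mirrors the jump from 2-Coloring to 3-Coloring. With two attributes, the inner alternatives must be properly colored by two singletons. With three or more, dummies can use up all attribute sets except three.

Our reduction uses many voters, and Theorem 3 covers only two. The formula already fails for three voters. For the orders $a\succ b$, $b\succ c$, and $c\succ a$ it gives $2$, but $H$ is a triangle, so two attributes do not suffice. The question of Anzinger et al., whether BAM is fixed-parameter tractable in the number of voters, is not answered by these arguments.
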